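\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\Had}{\mathsf{H}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}

\begin{document}

\title{On the Complexity of Making One Prediction with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known lower bounds on the number of kernel evaluations needed for learning concern algorithms that output a whole coefficient vector. Their hard instances become easy if one only wants to predict well. We prove lower bounds that restrict neither the form of the predictor nor the number of examples, and that hold when the output is a single bit. For data separable with margin $\gamma$, predicting the label of one random test point with probability $0.51$ requires $\Omega(\gamma^{-4}/\log^2(1/\gamma))$ adaptive kernel evaluations. The kernel Perceptron learns an entire classifier with $O(\gamma^{-4})$ evaluations, so up to logarithms one prediction is as expensive as training, and the cost is the square of the sample complexity. We deduce nearly tight risk bounds for regression with the absolute loss and for noise-free least squares. We also show that estimating the optimal value of a Support Vector Machine with norm bound $R$, even very crudely, requires $R^{4-o(1)}$ evaluations. In contrast, $O(\gamma^{-8/3})$ evaluations suffice to distinguish separable labels from random ones.
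\end{abstract}

\section{Introduction}

In kernel learning we receive labeled examples $(x_1,y_1),\ldots,(x_m,y_m)$ and access the instances through a kernel $k(x,x')=\inner{\psi(x),\psi(x')}$, where $\psi$ maps into the unit ball of a Hilbert space. The standard approach is to solve
\begin{equation}\label{eq:erm}
\min_{\norm{w}\le R}\ \frac1m\sum_{i=1}^m \ell\bigl(\inner{w,\psi(x_i)},y_i\bigr)+\frac{\lambda}{2}\norm{w}^2,
\end{equation}
with either $\lambda=0$ or $R=\infty$. The solution has the form $w=\sum_i\alpha_i\psi(x_i)$, and it can be found from the $m^2$ entries of the kernel matrix. Much effort has gone into using fewer entries.

Cesa-Bianchi, Mansour and Shamir \cite{CMS} asked what can be achieved with a budget of $B$ kernel evaluations. One can always keep $\sqrt B$ examples and discard the others. They proved that for several losses nothing is substantially better, if the goal is a vector $\alpha$ that nearly minimizes \eqref{eq:erm}. They left open the corresponding question for generalization error.

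The requirement to output $\alpha$ is essential to their argument. In their hard instances all labels are equal, so a constant prediction is perfect. The kernel matrix is block-diagonal, so the exact solution at any one point can be computed from that point's row. The difficulty lies in distributing $m$ coefficients correctly among duplicate examples. This leaves room for several kinds of savings:
\begin{itemize}
\item \emph{Other predictors.} A learner may process kernel values in any way it likes, and need not form a linear combination of them.
\item \emph{Lazy learning.} It may wait for the test point and examine only the data relevant to that point.
\item \emph{More data.} It may spread its evaluations over many more than $\sqrt B$ examples.
\end{itemize}
To find the cost of learning itself, we must allow all three. We therefore give the learner unlimited labeled data, ask for one prediction, and count every kernel evaluation it makes. We show that sub-sampling remains optimal up to logarithmic factors. Our results are as follows.
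\begin{itemize}
\item \emph{Classification.} On some distribution with margin $\gamma$, a learner with budget $B$ errs with probability at least $\frac12-O\bigl(\gamma B^{1/4}\sqrt{\log(1/\gamma)}\bigr)$. Thus $\widetilde\Theta(\gamma^{-4})$ evaluations are needed for any fixed nontrivial accuracy, although $O(\gamma^{-2})$ examples suffice. This holds for the linear and Gaussian kernels, among others. In particular, one prediction of a Support Vector Machine (SVM) trained on $m$ examples can require $\Omega(m^2/\log^2m)$ evaluations.
\item \emph{Regression.} Against predictors of norm $R$, the optimal excess risk for the absolute loss is $\widetilde\Theta(R/B^{1/4})$. For the squared loss with noise-free labels it is $\widetilde\Theta(R^2/\sqrt B)$.
\item \emph{The optimal value.} Deciding whether the value of \eqref{eq:erm} is close to $0$ or close to that of the zero predictor requires $R^{4-o(1)}$ evaluations under a norm constraint, and $\lambda^{-2+o(1)}$ under regularization.
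\item \emph{Detection.} Some one-bit questions are polynomially cheaper. For every kernel, $O(\gamma^{-8/3})$ evaluations distinguish labels with margin $\gamma$ from random labels.
\end{itemize}

\subsection*{Related Work}

The closest results are those of \cite{CMS} and of Fern\'andez, Woodruff and Yasuda \cite{FWY}. The latter give a nearly tight bound, in terms of the effective dimension, for approximating the coefficient vector of ridge regression. They also use block matrices with constant labels, and they point out that their error measure does not directly capture predictive performance. Cotter, Shalev-Shwartz and Srebro \cite{CSS} compare several SVM training methods whose bounds all scale as $R^4$. Our results show that this dependence is necessary in the kernel evaluation model, up to logarithms, for every method of prediction. Nystr\"om methods \cite{MM,FALKON} save evaluations when the sample is much larger than the effective dimension.

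Backurs, Indyk and Schmidt \cite{BIS} prove quadratic time lower bounds for the optimal value of kernel problems. These are conditional on the Strong Exponential Time Hypothesis and require accuracy $\exp(-\omega(\log^2m))$. Our bounds are unconditional and hold at constant accuracy, but only for algorithms that access the data through the kernel. In other models, prediction at a few points and estimation of the optimal risk are known to be much cheaper than learning \cite{BBG,KV}.

Our proofs borrow several ideas. Lemma~\ref{lem:dense} is a version of the dual certificates of compressed sensing \cite{CT}. Lemma~\ref{lem:table} uses the $\ell_1$ isometry property of expanders \cite{BGIKS}, and tensor products of expanders appear in matrix sketching \cite{DSBN}. To handle adaptivity we deform a configuration in two opposite directions so that first-order terms cancel, as in Pfister's proof of the Mermin--Wagner theorem \cite{Pfister}. The bound for the optimal value reduces from the Forrelation lower bound of Bansal and Sinha \cite{BS}. It encodes a matrix product as a linear system, an idea used in \cite{HHL}; see also \cite{MS} for reductions from Forrelation to matrix problems.

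\subsection*{Paper Organization}

Section~\ref{sec:hard} describes the distributions behind the main theorem. Section~\ref{sec:predict} states that theorem and its consequences. Section~\ref{sec:value} treats the optimal value and detection, and Section~\ref{sec:discussion} lists open questions. The theorems are proved in Appendix~\ref{sec:proofs}. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural, and $\norm{\cdot}$ is the Euclidean or operator norm.

\section{Hard Distributions}\label{sec:hard}

Call a distribution with labels in $\{-1,+1\}$ \emph{$\gamma$-realizable} if some $w$ with $\norm w\le1/\gamma$ satisfies $\inner{w,\psi(x)}=y$ almost surely. This implies separability with margin $\gamma$. It also means that the hinge, absolute and squared losses of $w$ all vanish.

In our distributions the label is one small coordinate of a latent vector, and the instance is obtained from that vector by an unknown, well-conditioned linear map. We index the coordinates of $\reals^{N+1}$ from $0$.

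\begin{definition}\label{def:hard}
Let $\beta\in(0,1]$, and let $N,r,J$ be positive integers with $r$ dividing $N$. Split $\{1,\ldots,N\}$ into $r$ equal groups, whose elements we call \emph{cells}. Let $A$ and $S$ be symmetric matrices of orders $N+1$ and $N$ with $\norm{A-I},\norm{S-I}\le1/100$. An example from $\sD_{A,S}$ is generated by the following independent choices:
\begin{itemize}
\item a uniform label $y\in\{-1,+1\}$;
\item a vector $z\sim\mathcal N(0,I_N/N)$, conditioned on $\norm z\le2$;
\item a set $T$ containing one uniformly random cell from each group;
\item a uniformly random standard basis vector $e$ of $\reals^J$.
\end{itemize}
With $\xi=(\beta y,z)$ and $a=\mathbf 1_T/\sqrt r$, the instance is
\[
x=\Bigl(v,\ \sqrt{1-\norm v^2}\;e\Bigr),\qquad\text{where}\quad v=\tfrac13\bigl(A^{1/2}\xi,\ S^{1/2}a\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:real}
The instances of $\sD_{A,S}$ lie on the unit sphere, and $\sD_{A,S}$ is $(\beta/4)$-realizable for the linear kernel.
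\end{lemma}

Indeed, $\norm v^2\le1.01\cdot6/9<1$. The vector $w=(3/\beta)(A^{-1/2}e_0,0,0)$ has norm at most $4/\beta$ and satisfies $\inner{w,x}=y$.

The same distributions serve for other kernels. Suppose that on the sphere $k(x,x')=\sum_{l\ge0}c_l\inner{x,x'}^l$, where $c_l\ge0$, $\sum_lc_l\le1$ and $c_1>0$. An evaluation of $k$ can be simulated by one inner product, and the function $\inner{w,\cdot}$ has norm at most $\norm w/\sqrt{c_1}$ in the Hilbert space of $k$. So all lower bounds in Section~\ref{sec:predict} hold for $k$, with constants depending on $c_1$. For the Gaussian kernel $\exp(-\norm{x-x'}^2/2)$ we have $c_1=\exp(-1)$.

Here is the reason these distributions are hard. Take $\beta$ to be a small multiple of $1/\sqrt N$, and let $A$ and $S$ be random Gaussian perturbations of the identity. For large $J$, the kernel value of two distinct examples is proportional to
\[
\xi_i^\top A\,\xi_j+a_i^\top S\,a_j .
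\]
The row of the test point $x_0$ depends on its label only through $b=A\xi_0$, and that label is the sign of the first coordinate of $A^{-1}b$. Keep $b$ fixed and move $A$ a distance of order $\beta$ in the direction $e_0b^\top+be_0^\top$. This flips the test label, and it changes each training entry by only about $\beta^2/\sqrt N$. The matrix $S$ has about $N^2$ independent entries of size $1/\sqrt N$, which can absorb nearly $N^2$ changes of this size. The proof must deal with two complications. A learner can exhaust the randomness in some rows by querying them very often, and the entries to be corrected are chosen adaptively.

\section{Predicting a Single Label}\label{sec:predict}

Let $(x_0,y_0),(x_1,y_1),(x_2,y_2),\ldots$ be an infinite i.i.d.\ sequence. A \emph{learner with budget $B$} is given all the labels $y_1,y_2,\ldots$ for free. It adaptively queries at most $B$ values $k(x_i,x_j)$, where $i,j\ge0$, and outputs a prediction $\hat y$ of $y_0$. It may be randomized, its computation is unlimited, and the answers are exact real numbers. Any algorithm that trains a predictor and then applies it to a test point is such a learner, with $B$ the total number of evaluations in the two stages.

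\subsection{Classification}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1/2]$, every $B\ge1$ and every learner with budget $B$, there is a distribution on a finite-dimensional unit sphere, $\gamma$-realizable for the linear kernel, on which
\[
\Pr(\hat y\ne y_0)\ \ge\ \frac12-C\,\gamma\,B^{1/4}\sqrt{\log(1/\gamma)} .
\]
\end{theorem}

The proof is in Appendices~\ref{app:construction} and~\ref{app:main}. By the theorem, an error of $0.49$ requires $B=\Omega(\gamma^{-4}/\log^2(1/\gamma))$. The same is true if the budget holds only in expectation, a variant raised in \cite{CMS}: stopping such a learner after $200B$ queries increases its error by at most $0.005$.

For a matching upper bound, let $m=\lfloor\sqrt B\rfloor$. Choose $t$ uniformly from $\{0,\ldots,m-1\}$, run the kernel Perceptron on the first $t$ training examples, and apply it to $x_0$. This takes at most $B$ evaluations. The Perceptron makes at most $\gamma^{-2}$ mistakes on any sequence with margin $\gamma$, so the error is at most $1/(\gamma^2m)$. Hence the best attainable error falls from $0.49$ to $0.01$ within a window of budgets whose width is a factor $O(\log^2(1/\gamma))$.

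We can also express the result in terms of the size of a training set.

\begin{cor}\label{cor:svm}
For all large $m$ and every learner with budget $cm^2/\log^2m$, there is a distribution on which the learner errs with probability at least $0.49$, while the hard-margin SVM trained on $m$ examples errs with probability at most $0.01$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma=10/\sqrt m$. By the leave-one-out bound \cite{Vapnik}, the SVM without offset has expected error at most $1/(\gamma^2(m+1))$.
\end{proof}

\subsection{Regression}

Rescaling the labels gives bounds for real-valued predictions.

\begin{cor}\label{cor:reg}
For every $R>0$, every $B\ge2$ and every learner with budget $B$, there is a distribution with $y=\inner{w,\psi(x)}$ and $\norm w\le R$ on which
\[
\E|\hat y-y_0|\ge\frac{cR}{B^{1/4}\sqrt{\log B}}
\qquad\text{and}\qquad
\E(\hat y-y_0)^2\ge\frac{cR^2}{\sqrt B\,\log B}.
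\]
\end{cor}
\begin{proof}
Take $\gamma=c/(B^{1/4}\sqrt{\log B})$, with $c$ so small that the bound of Theorem~\ref{thm:main} is at least $1/4$. Multiply the labels by $R\gamma$ and apply the theorem to the sign of $\hat y$. Whenever the sign is wrong, $|\hat y-y_0|\ge R\gamma$.
\end{proof}

Both bounds are tight up to the logarithms. Online gradient descent on $m=\lfloor\sqrt B\rfloor$ examples, stopped at a random time, has excess risk $O(R/\sqrt m)$ for any convex $1$-Lipschitz loss and any distribution. For the squared loss with noise-free labels, its risk is $O(R^2/m)$. So the rate $B^{-1/4}$, established in \cite{CMS} for the training error of a coefficient vector, also governs the risk of arbitrary predictors.

\section{Estimating the Optimal Value}\label{sec:value}

Before training, one may want to know whether a kernel suits the data at all. We consider two versions of this question, and they turn out to have different exponents.

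\subsection{A Lower Bound for Estimation}

We return to the setting of \cite{CMS}. The algorithm is given the labels of a training set and may query entries of its kernel matrix.

\begin{theorem}\label{thm:value}
Fix $\delta,\eta\in(0,1/2)$. For all sufficiently large $R$ there is an $m\le R^2$ for which the following holds. Suppose a randomized algorithm distinguishes, with probability at least $2/3$, between these two cases for training sets of size $m$ with labels in $\{-1,+1\}$:
\begin{itemize}
\item[(a)] some $w$ with $\norm w\le R$ satisfies $\inner{w,\psi(x_i)}=y_i$ for all $i$;
\item[(b)] every $w$ with $\norm w\le R/\delta$ has average hinge loss at least $1-\delta$.
\end{itemize}
Then the algorithm makes at least $R^{4-\eta}$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:value}. The exponent $4$ is optimal, since by uniform convergence a sub-sample of $O_\delta(R^2)$ examples distinguishes the two cases. The theorem also applies to estimating the optimal risk from i.i.d.\ examples, by taking the uniform distribution on the training set.

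\begin{cor}\label{cor:value}
For the hinge, absolute or squared loss, estimating the value of \eqref{eq:erm} to within $0.49$ requires $R^{4-o(1)}$ queries when $\lambda=0$, and $\lambda^{-2+o(1)}$ queries when $R=\infty$.
\end{cor}
\begin{proof}
Take $\delta=1/200$. For labels in $\{-1,+1\}$ the absolute loss is at least the hinge loss. By Jensen's inequality, in case (b) all three average losses are therefore at least $(1-\delta)^2$ when $\norm w\le R/\delta$. This proves the first claim. For the second, use the training sets of Theorem~\ref{thm:value} with norm parameter $\sqrt{2\delta/\lambda}$. In case (a) the value is at most $\delta$. In case (b) it is at least $(1-\delta)^2$, because the regularizer exceeds $1$ on every $w$ not covered by (b).
\end{proof}

\subsection{A Faster Algorithm for Detection}

Suppose instead that the alternative to a good fit is pure noise. A distribution with margin $\gamma$ has $\norm{\E[y\psi(x)]}\ge\gamma$, while for uniformly random labels this vector is zero. The usual estimator of its squared norm, which is the statistic of the kernel two-sample test \cite{Gretton}, distinguishes the two cases with $O(\gamma^{-4})$ evaluations. Here sub-sampling can be beaten.

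\begin{theorem}\label{thm:detect}
For every $\gamma\in(0,1]$ there is an algorithm that uses i.i.d.\ examples with labels in $\{-1,+1\}$, makes $O(\gamma^{-8/3})$ kernel evaluations, and distinguishes $\E[y\psi(x)]=0$ from $\norm{\E[y\psi(x)]}\ge\gamma$ with probability at least $0.99$.
\end{theorem}

The algorithm, given in Appendix~\ref{app:detect}, splits the feature space using nested sets of random landmarks. Directions of high variance need many examples but few landmarks, and directions of low variance need the reverse. No assumption on the spectrum is required.

\section{Discussion and Open Questions}\label{sec:discussion}

The quadratic cost of kernel learning does not come from the size or form of the output. In the worst case, $B$ kernel evaluations are worth about $\sqrt B$ examples even to a learner with unlimited data and one label to predict. The hard distributions are noise-free, and on them a full kernel machine predicts almost perfectly.

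Our model allows access to instances only through the kernel. It includes entry sampling, Nystr\"om methods and budgeted online algorithms. It does not include algorithms that read the coordinates of the instances, such as random features \cite{RR} or hashing \cite{IKSW}, and we make no claim about those.

Several questions remain. For least squares with noisy labels and constant $R$, Corollary~\ref{cor:reg} shows that excess risk $\epsilon$ requires $\widetilde\Omega(\epsilon^{-2})$ evaluations, while Nystr\"om methods use $\widetilde O(\epsilon^{-3})$ in the well-specified case \cite{FALKON}. We do not know the exponent for a single prediction. We also do not know whether the logarithms in Theorem~\ref{thm:main} can be removed, whether the loss in Theorem~\ref{thm:value} can be made polylogarithmic, or whether the exponent $8/3$ is optimal.

\begin{thebibliography}{99}

\bibitem{BBG} A.~Backurs, A.~Blum and N.~Gupta. Active local learning. In \emph{COLT}, 2020.

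\bibitem{BIS} A.~Backurs, P.~Indyk and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In \emph{NIPS}, 2017.

\bibitem{BS} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In \emph{STOC}, 2021.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton}, 2008.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour and O.~Shamir. On the complexity of learning with kernels. In \emph{COLT}, 2015. arXiv:1411.1158.

\bibitem{CSS} A.~Cotter, S.~Shalev-Shwartz and N.~Srebro. The kernelized stochastic batch Perceptron. In \emph{ICML}, 2012.

\bibitem{DSBN} G.~Dasarathy, P.~Shah, B.~Bhaskar and R.~Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Transactions on Information Theory}, 61, 2015.

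\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem{FWY} M.~Fern\'andez, D.~Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019. arXiv:1905.06394.

\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{HHL} A.~Harrow, A.~Hassidim and S.~Lloyd. Quantum algorithm for linear systems of equations. \emph{Physical Review Letters}, 103, 2009.

\bibitem{IKSW} P.~Indyk, M.~Kapralov, K.~Sheth and T.~Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. In \emph{ICLR}, 2025.

\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.

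\bibitem{MS} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. In \emph{STOC}, 2024.

\bibitem{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.

\bibitem{Pfister} C.-E.~Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Communications in Mathematical Physics}, 79, 1981.

\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{FALKON} A.~Rudi, L.~Carratino and L.~Rosasco. FALKON: an optimal large scale kernel method. In \emph{NIPS}, 2017.

\bibitem{Vapnik} V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Properties of the construction from Section~\ref{sec:hard}}\label{app:construction}

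Let $C_1=12$, let $C_2\ge2^{20}$ be a sufficiently large integer constant, and set
\[
L=\lceil\log(1/\gamma)\rceil,\quad n=4B,\quad s=\lceil4\sqrt B\rceil,\quad r=C_1L,\quad N=C_2rs,\quad \beta=4\gamma,
\]
and $J=\lceil(n+1)^2/\gamma^2\rceil$. We may assume that $\gamma B^{1/4}\sqrt L$ is below a sufficiently small constant, since otherwise Theorem~\ref{thm:main} is vacuous. Then $\log(n+1)\le6L$, $\beta\sqrt N\le1$, and $\beta$ is as small as we need. Our goal is to show that the error probability is at least $\frac12-C\beta\sqrt N$.

Draw the symmetric matrices $A$ and $S$ independently, with densities proportional to
\begin{equation}\label{eq:prior}
\exp\bigl(-10^6N\norm{A-I}_F^2\bigr)\qquad\text{and}\qquad\exp\bigl(-10^6N\norm{S-I}_F^2\bigr),
\end{equation}
conditioned on $\norm{A-I},\norm{S-I}\le1/100$. It suffices to bound the error on $\sD_{A,S}$ on average over this choice. We make two simplifications.

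First, fix the learner's coins and the training labels. They are independent of all the other choices, so we may treat the learner as deterministic. At most $2B$ training examples occur in its queries. Prepare a pool of $n=4B$ independent examples, $2B$ with each label. When a training example first occurs in a query, replace it by the next unused member of the pool with the same label. This does not change the law of the experiment. So we may assume that the learner queries only indices in $\{0,\ldots,n\}$ and that $y_1,\ldots,y_n$ are fixed.

Second, remove the conditioning on $A$, $S$ and $z_0,\ldots,z_n$, and treat the basis vectors $e$ of the $n+1$ examples as distinct. By the standard norm bounds for Gaussian vectors and matrices \cite{Vershynin}, this changes probabilities by at most $Cn\exp(-cN)+(n+1)^2/J=O(\gamma^2)$. Diagonal queries always return $1$, so we ignore them. Up to a factor $9$, the remaining answers are
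\begin{equation}\label{eq:answers}
K_{ij}=\xi_i^\top A\xi_j+a_i^\top Sa_j,\qquad K_{0j}=\inner{b,\xi_j}+a_0^\top Sa_j\qquad(i,j\ge1,\ i\ne j),
\end{equation}
where $b=A\xi_0$. We use these formulas for all $A$ and $S$, extending the learner arbitrarily, within its budget, to all real answers.

Let $\Pr_t$ be the law of this experiment when $\xi_0=(t,z_0)$ with $z_0\sim\mathcal N(0,I_N/N)$. The two values of the test label correspond to $t=\pm\beta$. The law $\Pr_0$ will serve as a reference. Write $\zeta=(z_1,\ldots,z_n,T_0,\ldots,T_n)$, which is independent of $(b,A,S)$. Call the pair $(\zeta,b)$ \emph{good} if:
\begin{itemize}
\item[(G1)] $\bigl|\bigcup_{i\in I}T_i\bigr|\ge\frac78r|I|$ for every $I\subseteq\{0,\ldots,n\}$ with $|I|\le s$;
\item[(G2)] $\frac12\norm u\le\norm{\sum_{j=1}^nu_jz_j}\le\frac32\norm u$ for every $u\in\reals^n$ with at most $10s$ nonzero entries;
\item[(G3)] $|\norm b-1|\le\frac1{50}$, $|\inner{b,e_0}|\le\frac1{50}$, and $|\inner{b,\xi_j}|\le\tau$ for all $j\ge1$, where $\tau=6\sqrt{L/N}$.
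\end{itemize}

\begin{lemma}\label{lem:good}
Under $\Pr_0$, with probability $1-O(\gamma^2)$, the pair $(\zeta,b)$ is good and $\norm{A-I}\le1/100$.
\end{lemma}
\begin{proof}
Fix $I$ of size $h\le s$ and expose its $rh$ cells one at a time. Each repeats an earlier cell with conditional probability at most $s/(N/r)=1/C_2$. More than $rh/8$ repeats therefore occur with probability at most $2^{rh}C_2^{-rh/8}\le2^{-rh}$. So (G1) fails with probability at most $\sum_{h\ge1}((n+1)2^{-r})^h=O(\gamma^2)$.

For a fixed support of size at most $10s$, the bounds on the singular values of a Gaussian matrix \cite{Vershynin} show that (G2) fails with probability at most $2\exp(-cN)$. There are at most $(n+1)^{10s}\le\exp(60sL)$ supports, and $N=C_1C_2sL$, so the union bound gives $O(\gamma^2)$.

Except with probability $C\exp(-cN)$, we have $\norm{A-I}\le1/100$ and $|\norm{z_0}-1|\le1/200$. Since $b=A(0,z_0)$, these imply the first two parts of (G3). Given such a $b$, the quantity $\inner{b,\xi_j}$ is Gaussian with mean at most $\beta\le1/\sqrt N$ in absolute value and standard deviation at most $1.02/\sqrt N$. It exceeds $\tau$ in absolute value with probability at most $2\exp(-12L)$. A union bound over $j$ finishes the proof.
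\end{proof}

The next four lemmas are deterministic, and in all of them $(\zeta,b)$ is a fixed good pair. The first makes a vector orthogonal to a prescribed set of latent vectors, while keeping its inner products with the others small.

\begin{lemma}\label{lem:dense}
Let $v\in\reals^{N+1}$ satisfy $|\inner{v,\xi_j}|\le\theta$ for $j=1,\ldots,n$, and let $I\subseteq\{1,\ldots,n\}$ have size at most $s$. Then there is a $v'$ with $\norm{v'-v}\le2\theta\sqrt s$ such that $\inner{v',\xi_i}=0$ for $i\in I$ and $|\inner{v',\xi_j}|\le2\theta$ for $j=1,\ldots,n$.
\end{lemma}
\begin{proof}
Let $Z$ and $\Xi$ have columns $z_1,\ldots,z_n$ and $\xi_1,\ldots,\xi_n$. Given $u\in\reals^n$, sort the indices outside $I$ by decreasing $|u_j|$ and cut them into consecutive blocks $I_1,I_2,\ldots$ of size $9s$, the last possibly smaller. Then $\sum_{l\ge2}\norm{u_{I_l}}\le\norm{u_{I^c}}_1/\sqrt{9s}$. By (G2),
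\[
\tfrac12\norm{u_I}\le\norm{Zu_{I\cup I_1}}\le\norm{Zu}+\frac{\norm{u_{I^c}}_1}{2\sqrt s}.
\]
Since $\norm{Zu}\le\norm{\Xi u}$, it follows that $\norm{u_I}_1\le2\sqrt s\norm{\Xi u}+\norm{u_{I^c}}_1$. Therefore
\[
\inner{u,\Xi^\top v}\le\theta\norm u_1\le2\theta\sqrt s\,\norm{\Xi u}+2\theta\norm{u_{I^c}}_1 .
\]
The right side is the support function of the compact convex set
\[
\{\Xi^\top d:\norm d\le2\theta\sqrt s\}+\{h\in\reals^n:h_I=0,\ \norm h_\infty\le2\theta\}.
\]
Hence $\Xi^\top v$ belongs to this set. Take $v'=v-d$ for the corresponding $d$.
\end{proof}

The second lemma shows that, outside a small set $H$ of rows, any bounded change of $B$ entries can be produced by changing $S$.

\begin{lemma}\label{lem:table}
Let $G$ be a set of at most $B$ pairs from $\{0,\ldots,n\}$. There is a set $H\subseteq\{0,\ldots,n\}$, with $0\in H$ and $|H|\le s$, that has the following property. If $M$ is a symmetric array with $|M_{ij}|\le\theta$, and $M_{ij}=0$ whenever $i\in H$, then some symmetric matrix $\Lambda$ satisfies
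\[
a_i^\top\Lambda a_j=M_{ij}\ \text{ for all }\{i,j\}\in G,\qquad\norm\Lambda_F\le23\,\theta\sqrt B .
\]
\end{lemma}
\begin{proof}
\emph{Choice of $H$.} Let $d_i$ be the degree of $i$ in $G$, and define the load of a cell $\sigma$ as $\sum_{i:\sigma\in T_i}d_i$. The total load is at most $2Br$, so at most $2Br/s\le rs/8$ cells have load greater than $s$. Start with $H=\{0\}$, and let $O$ consist of these cells together with $T_0$. While some $i\notin H$ has $|T_i\cap O|>r/2$, add $i$ to $H$ and add $T_i$ to $O$. Throughout this process,
\[
|O|\le\frac{rs}8+r+\frac r2(|H|-1).
\]
If $|H|$ reached $s$, then (G1) would give $\frac78rs\le\frac58rs+\frac r2$, which is false because $s\ge4$. So the process stops with $|H|<s$. Call the indices outside $H$ \emph{light}. A light index $i$ has $|T_i\setminus O|\ge r/2$. It also has $d_i\le s$, since otherwise all its cells would be in $O$.

\emph{Interpolation on few indices.} Let $I$ be a set of at most $s$ light indices, and let $X=\bigcup_{i\in I}T_i\setminus O$. We claim that
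\begin{equation}\label{eq:l1}
\Bigl\|\Bigl(\sum_{i\in I}u_ia_i\Bigr)_X\Bigr\|_1\ge\frac{\sqrt r}4\norm u_1\qquad\text{for all }u\in\reals^I .
\end{equation}
Order $I$ by decreasing $|u_i|$. Give each incidence $(i,\sigma)$ with $\sigma\in T_i$ the weight $|u_i|$, and call it a repeat if $\sigma$ belongs to an earlier index. By (G1), the first $h$ indices have at most $rh/8$ repeats, for every $h$. Summation by parts shows that the repeats have total weight at most $r\norm u_1/8$. For each cell $\sigma$, the number $|\sum_{i:\sigma\in T_i}u_i|$ is at least the total weight at $\sigma$ minus twice the weight of the repeats at $\sigma$. Summing over $X$ gives at least $(r/2-r/4)\norm u_1$, which proves \eqref{eq:l1}.

By duality, for any values $(h_i)_{i\in I}$ there is a vector $q$, supported on $X$, with
\begin{equation}\label{eq:interp}
\inner{a_i,q}=h_i\ \text{ for }i\in I,\qquad\norm q_\infty\le\frac4{\sqrt r}\max_{i\in I}|h_i| .
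\end{equation}

\emph{Interpolation on $G$.} For each light $j$, apply \eqref{eq:interp} to its light neighbors in $G$. We get a vector $q_j$ that vanishes on $O$, has entries at most $4\theta/\sqrt r$ in absolute value, and satisfies $\inner{a_i,q_j}=M_{ij}$ for each light neighbor $i$.

For a cell $\sigma\notin O$, let $I_\sigma$ be the set of light $j$ that have a light neighbor $i$ with $\sigma\in T_i$. Its size is at most the load of $\sigma$, and so at most $s$. Use \eqref{eq:interp} again to choose row $\sigma$ of $\Lambda$ so that $(\Lambda a_j)_\sigma=(q_j)_\sigma$ for all $j\in I_\sigma$. Set the rows indexed by $O$ to zero.

If $\{i,j\}\in G$ and both indices are light, then $\Lambda a_j$ agrees with $q_j$ on $T_i$, so $a_i^\top\Lambda a_j=M_{ij}$. If either index is in $H$, both sides vanish, because the rows and columns of $\Lambda$ indexed by $O$ are zero. The matrix $\Lambda$ has at most $r\sum_\sigma|I_\sigma|\le2Br^2$ nonzero entries, each at most $16\theta/r$ in absolute value. Hence $\norm\Lambda_F\le16\theta\sqrt{2B}$. The equations hold for both orders of each pair, so we may replace $\Lambda$ by $(\Lambda+\Lambda^\top)/2$.
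\end{proof}

Together these give a direction in which $(A,S)$ can move without changing any of a given set of answers.

\begin{lemma}\label{lem:direction}
For every set $G$ of at most $B$ pairs there are vectors $p,q$ and a symmetric matrix $\Lambda$ with
\[
\norm{p-e_0}\le\tfrac1{100},\qquad\norm{q-b}\le\tfrac1{100},\qquad\norm\Lambda_F\le C,
\]
such that the following holds for $\Delta=pq^\top+qp^\top$ and all $u\in\reals$. If $(A,S)$ is replaced by $(A+u\Delta,\,S-u\Lambda)$ while $\zeta$ and $b$ stay fixed, the answers \eqref{eq:answers} on $G$ do not change.
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{lem:table}, and apply Lemma~\ref{lem:dense} with $I=H\setminus\{0\}$. Let $p$ be the result for $v=e_0$ and $\theta=\beta$, and let $q$ be the result for $v=b$ and $\theta=\tau$. The distance bounds hold because $\beta\le\tau$ and $2\tau\sqrt s=12/\sqrt{C_1C_2}\le1/100$.

Set $M_{ij}=\xi_i^\top\Delta\xi_j$ for $i,j\ge1$, and let row and column $0$ of $M$ be zero. Then $M$ vanishes on the rows in $H$, and $|M_{ij}|\le8\beta\tau$. Lemma~\ref{lem:table} gives a matrix $\Lambda$ that cancels the change on $G$. Since $\beta\le1/\sqrt N$, it satisfies $\norm\Lambda_F\le C\beta\tau\sqrt B\le C\sqrt{BL}/N\le C$.
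\end{proof}

We take $p$ and $q$ to be the nearest vectors allowed by Lemma~\ref{lem:dense}, and $\Lambda$ to have least norm. Then the direction $(\Delta,-\Lambda)$ is a measurable function of $(G,\zeta,b)$. It does not otherwise depend on $A$ or $S$.

Next we describe $\Pr_t$ in the variables $(b,A,S)$. Write $A^{-1}b=(g,z)$, where $g=g(b,A)$ is the coordinate with index $0$. Put
\[
f(b,A,S)=\frac{1}{\mathcal Z\,|\det A|}\exp\Bigl(-10^6N\norm{A-I}_F^2-10^6N\norm{S-I}_F^2-\frac N2\norm z^2\Bigr),
\]
where $\mathcal Z$ is the normalizing constant of the Gaussian density of $(A,S,z_0)$. The substitution $b=A\xi_0$ shows that under $\Pr_t$ the triple $(b,A,S)$ has law
\begin{equation}\label{eq:law}
f(b,A,S)\;\delta\bigl(g(b,A)-t\bigr)\;db\,dA\,dS,
\end{equation}
where $\delta$ is the Dirac measure. The function $f$ does not depend on $t$. Along a line with parameter $u$ and with $b$ fixed, the coarea formula says that \eqref{eq:law} gives weight $f/|\partial g/\partial u|$ to each transversal crossing of the level $g=t$. The last lemma compares these weights at the levels $0$ and $\pm\beta$.

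\begin{lemma}\label{lem:three}
Let $\Delta,\Lambda$ be as in Lemma~\ref{lem:direction}, and suppose that $\norm{A-I}\le1/100$ and $g(b,A)=0$. Write
\[
A_u=A+u\Delta,\qquad g(u)=g(b,A_u),\qquad\omega(u)=\frac{f(b,A_u,S-u\Lambda)}{|g'(u)|}.
\]
On the interval where $\norm{A_u-I}\le1/20$, we have $g'\le-1/2$, and $g$ takes the values $\pm\beta$ at two points $u_\pm$. Moreover, for some $\vartheta$ with $|\vartheta-\frac12|\le C\beta$,
\[
\omega(0)\le\exp(CN\beta^2)\;\omega(u_+)^{\vartheta}\,\omega(u_-)^{1-\vartheta}.
\]
\end{lemma}
\begin{proof}
We have $\norm\Delta_F\le2\norm p\norm q\le3$, so the interval contains $[-1/100,1/100]$. On the interval, $\norm{A_u^{-1}-I}\le1/19$ and
\[
g'(u)=-\inner{A_u^{-1}e_0,p}\inner{q,A_u^{-1}b}-\inner{A_u^{-1}e_0,q}\inner{p,A_u^{-1}b}.
\]
By (G3) and Lemma~\ref{lem:direction}, the first two inner products lie in $[0.85,1.15]$ and the last two lie in $[-0.1,0.1]$. Thus $-2\le g'\le-1/2$. The points $u_\pm$ therefore exist, have opposite signs, and satisfy $\beta/2\le|u_\pm|\le2\beta$.

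The vector $A_u^{-1}b$ and its first three derivatives are bounded by absolute constants on the interval. By Taylor's formula,
\[
0=g(u_+)+g(u_-)=g'(0)(u_++u_-)+O(\beta^2).
\]
So $u_++u_-=O(\beta^2)$. The number $\vartheta$ defined by $\vartheta u_++(1-\vartheta)u_-=0$ is then within $C\beta$ of $1/2$.

Now consider the second derivative of $\log\omega$. The two Frobenius terms contribute $-2\cdot10^6N(\norm\Delta_F^2+\norm\Lambda_F^2)=O(N)$. The term $N\norm z^2/2$ contributes $O(N)$, and $\log|g'|$ contributes $O(1)$, by the derivative bounds above. The determinant contributes $\operatorname{tr}\bigl((A_u^{-1}\Delta)^2\bigr)=O(1)$. Hence $\log\omega(u)+CNu^2$ is convex on the interval. Evaluating it at $0=\vartheta u_++(1-\vartheta)u_-$ gives the inequality.
\end{proof}

Lemma~\ref{lem:three} needs no bound on the first derivative of $\log\omega$, which an adaptive learner might bias. The lemma holds for every $G$ at once, so we can sum it over all possible runs.

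\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

A \emph{run} is a sequence of at most $B$ queried pairs together with an output in $\{-1,+1\}$. There are finitely many runs, and $(\zeta,b,A,S)$ determines which one the learner performs. For a good pair $(\zeta,b)$ and a run $\pi$, take the direction $(\Delta,-\Lambda)$ that Lemma~\ref{lem:direction} assigns to the pairs in $\pi$. Partition the space of all $(A,S)$ into lines in this direction. If the learner performs $\pi$ at one point of such a line, then by induction on the queries it performs $\pi$ at every point of the line.

Let $\Omega$ be the set of tuples $(\zeta,b,\pi,\mathcal L)$ such that:
\begin{itemize}
\item $(\zeta,b)$ is good, and $\mathcal L$ is one of the lines just described;
\item the learner performs $\pi$ on $\mathcal L$;
\item $\mathcal L$ contains a point with $\norm{A-I}\le1/100$ and $g(b,A)=0$.
\end{itemize}
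By the monotonicity in Lemma~\ref{lem:three}, this point is unique. That lemma thus defines three functions on $\Omega$, namely $\omega_0=\omega(0)$ and $\omega_\pm=\omega(u_\pm)$.

We integrate over $\Omega$ using the law of $\zeta$, Lebesgue measure for $b$, and counting measure for $\pi$. For the lines we use the measure $d\mathcal L$ defined by $dA\,dS=du\,d\mathcal L$. By \eqref{eq:law} and the coarea formula, $\int\omega_0$ is the $\Pr_0$-probability of the event in Lemma~\ref{lem:good}. Hence
\begin{equation}\label{eq:mass0}
\int\omega_0\ge1-C\gamma^2 .
\end{equation}
A point $(\zeta,b,A,S)$ determines its run, and so lies on the line of at most one tuple in $\Omega$. The same formula therefore gives, for each output $o$,
\begin{equation}\label{eq:masspm}
\int_{\pi\text{ outputs }o}\omega_\pm\ \le\ \Pr_{\pm\beta}(\hat y=o).
\end{equation}

Define $\alpha$ by $\int\min(\omega_+,\omega_-)=1-\alpha$. By \eqref{eq:masspm} we have $\int\omega_\pm\le1$. So $\alpha\in[0,1]$ and $\int\max(\omega_+,\omega_-)\le1+\alpha$. Let $\epsilon=C\beta\le1/4$ be the bound on $|\vartheta-\frac12|$ in Lemma~\ref{lem:three}. That lemma and H\"older's inequality give
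\begin{align*}
\exp(-CN\beta^2)\int\omega_0
&\le\int\min(\omega_+,\omega_-)^{\frac12-\epsilon}\max(\omega_+,\omega_-)^{\frac12+\epsilon}\\
&\le(1-\alpha)^{\frac12-\epsilon}(1+\alpha)^{\frac12+\epsilon}
=(1-\alpha^2)^{\frac12-\epsilon}(1+\alpha)^{2\epsilon}\\
&\le\exp\Bigl(-\frac{\alpha^2}4+2\epsilon\alpha\Bigr)
\le\exp\Bigl(-\frac{\alpha^2}8+8\epsilon^2\Bigr).
\end{align*}
Comparing with \eqref{eq:mass0}, we get $\alpha\le C\beta\sqrt N$. By \eqref{eq:masspm} again, the error probability is
\[
\frac12\Pr_\beta(\hat y=-1)+\frac12\Pr_{-\beta}(\hat y=+1)\ \ge\ \frac12\int\min(\omega_+,\omega_-)\ =\ \frac{1-\alpha}2 .
\]
Returning to the original experiment costs $O(\gamma^2)$. Since $\beta\sqrt N\le C\gamma B^{1/4}\sqrt{\log(1/\gamma)}$, the claimed bound holds on average over $(A,S)$, and hence for some $\sD_{A,S}$. By Lemma~\ref{lem:real}, this distribution is $\gamma$-realizable. \qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

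The notation here is independent of the preceding subsections. Let $N$ be a power of two, let $\Had$ be the orthogonal $N\times N$ Walsh--Hadamard matrix, and let $u=\mathbf 1/\sqrt N$. View a string of $qN$ signs as diagonal matrices $D_1,\ldots,D_q$, and define
\[
\Phi=u^\top D_q\Had D_{q-1}\Had\cdots\Had D_1u .
\]
We use the following weak form of the distributional lower bound for $q$-fold Forrelation.

\begin{fact}[Bansal and Sinha \cite{BS}]
For every fixed $q\ge2$ there is a $\rho>0$, and for every large power of two $N$ there is a distribution $\mathcal F$ on $\{-1,+1\}^{qN}$, such that $\Pr_{\mathcal F}(\Phi\ge\rho)\ge\rho$ and the following holds. For every randomized decision tree of depth at most $N^{1-2/q}$, the acceptance probabilities under $\mathcal F$ and under the uniform distribution differ by $o(1)$ as $N\to\infty$.
\end{fact}

Fix $q>6/\eta$. Implied constants below may depend on $q$ and $\delta$. Let $N$ be the largest power of two with $\sqrt N\log^2N\le R$. We encode the signs in a training set of size $O(N)$, in such a way that locating each sign costs about $N$ kernel queries.

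\paragraph{The training set.}
Let $P$ be the matrix of a permutation of $\{1,\ldots,N\}$. Let $T=3q$, and let $U_1,\ldots,U_T$ be the sequence
\[
uu^\top,\quad PD_1,\ P^\top,\ \Had,\quad PD_2,\ P^\top,\ \Had,\quad\ldots,\quad PD_q,\ P^\top .
\]
Then $u^\top U_T\cdots U_1=\Phi u^\top$. A predictor is a vector $w=(w_0,\ldots,w_T,w_*)$, with $w_t\in\reals^N$ and $w_*\in\reals$. Define its residuals $r_t=w_t-U_tw_{t-1}$ for $t=1,\ldots,T$. We specify each feature vector $\psi$ through the linear functional $\inner{w,\psi}$.
\begin{itemize}
\item For each $t$, each coordinate $i$ and each sign, there is a \emph{constraint example} with $\inner{w,\psi}=\pm\frac12(r_t)_i+2w_*/R$.
\item All other examples are identical \emph{output examples}, with $\inner{w,\psi}=\kappa\inner{u,w_T}$, where $\kappa=2\sqrt{T+1}/(\rho R)$.
\end{itemize}
The total size is $m=2TN\lceil2/\delta\rceil$, so at least a $1-\delta/2$ fraction are output examples. For large $R$ we have $m\le R^2$, and all feature vectors lie in the unit ball. Every label is $+1$. Balanced labels can be obtained by negating both $\psi$ and $y$ in half of the examples, which affects nothing below.

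\paragraph{If $\Phi\ge\rho$, case (a) holds.}
Take $w_0=u/(\kappa\Phi)$, $w_t=U_tw_{t-1}$ and $w_*=R/2$. All residuals vanish and $\inner{u,w_T}=1/\kappa$, so every prediction equals $1$. Also,
\[
\norm w^2\le\frac{T+1}{\kappa^2\rho^2}+\frac{R^2}4\le R^2 .
\]

\paragraph{For uniform signs, case (b) holds with probability $1-o(1)$.}
Let $v_t=U_{t+1}^\top\cdots U_T^\top u$ for $t=1,\ldots,T$. These are unit vectors. Signed permutations preserve the $\ell_\infty$ norm, and each multiplication by $\Had$ is preceded by a multiplication by fresh random signs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\[
|\Phi|\le\frac{\log N}{\sqrt N}\qquad\text{and}\qquad\norm{v_t}_\infty\le\frac{\log N}{\sqrt N}\quad\text{for }t=1,\ldots,T .
\]
Assume this event, and let $\norm w\le R/\delta$. We may suppose that $w$ has average hinge loss at most $1$. For each $(t,i)$, one of the two constraint examples has loss at least $\frac12|(r_t)_i|-2/\delta$. Hence $\sum_t\norm{r_t}_1\le2m+4TN/\delta=O(N)$. Unrolling the definition of the residuals gives
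\[
\inner{u,w_T}=\Phi\inner{u,w_0}+\sum_{t=1}^T\inner{v_t,r_t}.
\]
The prediction on an output example is therefore at most
\[
\kappa\,\frac{\log N}{\sqrt N}\Bigl(\frac R\delta+O(N)\Bigr)=O\Bigl(\frac1{\log N}\Bigr)\le\frac\delta2 .
\]
So the average hinge loss is at least $(1-\delta/2)^2\ge1-\delta$.

\paragraph{Simulating kernel queries.}
The functionals $(r_t)_i$ and $(r_t)_j$ have inner product $(I+U_tU_t^\top)_{ij}$, which depends on neither $P$ nor the signs. The functionals $(r_t)_i$ and $(r_{t+1})_j$ have inner product $-(U_{t+1})_{ji}$. More distant layers are orthogonal, and the entries involving output examples are fixed numbers. Thus each kernel entry is either known in advance, or is determined by one entry $P_{ji}$ together with, when $P_{ji}=1$, at most one sign $(D_l)_{ii}$.

Suppose an algorithm distinguishes (a) from (b) with at most $N^{2-3/q}$ queries. By repetition, we reduce its error to $\rho/10$ using $B=O(N^{2-3/q})$ queries. A decision tree can simulate it by drawing $P$ uniformly at random, and reading a sign only when a query probes a nonzero entry of $P$.

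We bound the number of signs read, for an arbitrary fixed input. Say that a nonzero entry of $P$ is \emph{exposed} once it has been probed, or once $N/4$ zero entries have been probed in its row or in its column. For the analysis, add the positions of exposed entries to the history, and stop as soon as $N/4$ entries are exposed.

Before the stop, consider a probe $(j,i)$ whose row and column contain no exposed entry. Take a permutation consistent with the history in which $P_{ji}=1$. It has at least $N-1-3(N/4-1)\ge N/4$ other nonzero entries $(j',i')$ that are unexposed and for which neither $(j,i')$ nor $(j',i)$ has been probed. Replacing $(j,i),(j',i')$ by $(j,i'),(j',i)$ gives another consistent permutation, from which the original one can be recovered. So the probe finds a nonzero entry with conditional probability at most $4/N$.

The expected number of entries exposed by successful probes up to the stop is thus at most $4B/N$. At most $8B/N$ more are exposed by unsuccessful probes. Since $B/N=O(N^{1-3/q})$, Markov's inequality shows that with probability $1-o(1)$ fewer than $N^{1-2/q}/q$ entries are ever exposed. Each exposed entry accounts for at most $q$ signs. We may therefore truncate the tree at depth $N^{1-2/q}$, changing its acceptance probability by $o(1)$.

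The truncated tree reports case (a) with probability at least $0.9\rho-o(1)$ under $\mathcal F$, and at most $0.1\rho+o(1)$ under the uniform distribution. This contradicts the Fact. The algorithm must make more than $N^{2-3/q}=R^{4-6/q-o(1)}$ queries, which exceeds $R^{4-\eta}$ for large $R$. \qed

\subsection{Proof of Theorem~\ref{thm:detect}}\label{app:detect}

Write $v=y\psi(x)$, $\mu=\E v$ and $\Sigma=\E[vv^\top]$. Let $D=2^h$ be the least power of two that is at least $\gamma^{-4/3}$. Draw $D$ independent copies of $v$ as landmarks. Let $\Pi_d$ be the projection onto the span of the first $d$ of them, and let $\Sigma_d=(I-\Pi_d)\Sigma(I-\Pi_d)$.

We first bound $\Sigma_d$ by a potential argument of the kind used for adaptive sampling \cite{DRVW}. Adding a landmark with nonzero residual $v'=(I-\Pi_d)v$ decreases $\operatorname{tr}\Sigma_d$ by $\inner{v',\Sigma_dv'}/\norm{v'}^2\ge\inner{v',\Sigma_dv'}$. So the conditional expectation of the decrease is at least $\norm{\Sigma_d}_F^2$. Since $\operatorname{tr}\Sigma\le1$ and $\norm{\Sigma_d}_F$ is nonincreasing in $d$, we have $\E\norm{\Sigma_d}_F^2\le1/(d+1)$.

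Set $Q_0=\Pi_1$, $Q_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $1\le j\le h$, and $Q_{h+1}=I-\Pi_D$. These are mutually orthogonal projections that sum to $I$, and $\E\norm{Q_j\Sigma Q_j}_F^2\le2^{1-j}$. For a large constant $C_0$, let
\[
n_j=\bigl\lceil C_0\,\gamma^{-2}\,2^{-j/2}\,2^{(h-j)/4}\bigr\rceil .
\]
For each $j$, let $\bar v_j$ and $\bar v_j'$ be the averages of two fresh samples of size $n_j$. The algorithm computes
\[
X=\sum_{j=0}^{h+1}\inner{Q_j\bar v_j,\,Q_j\bar v_j'}
\]
and reports a nonzero mean if $X\ge\gamma^2/2$.

Given the landmarks, the summands are independent. The $j$th has mean $\norm{Q_j\mu}^2$ and variance at most $2\norm\mu^2\norm{Q_j\Sigma Q_j}_F/n_j+\norm{Q_j\Sigma Q_j}_F^2/n_j^2$. Taking expectations over the landmarks and summing two geometric series,
\[
\E\bigl(X-\norm\mu^2\bigr)^2\le C\Bigl(\frac{\norm\mu^2\gamma^2}{C_0}+\frac{\gamma^4}{C_0^2}\Bigr).
\]
For large $C_0$, Chebyshev's inequality gives error probability at most $0.01$ in both cases.

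The Gram matrix of the landmarks costs $D^2$ evaluations. For $j\le h$, the $j$th summand is determined by this matrix and by the inner products of its $2n_j$ examples with the first $2^j$ landmarks. The last summand needs $2n_{h+1}D+n_{h+1}^2$ evaluations. The total is
\[
O\bigl(D^2+\gamma^{-2}\sqrt D+\gamma^{-4}/D\bigr)=O(\gamma^{-8/3}),
\]
as claimed. \qed

\end{document}
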